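# POPGLAD RANKING STABILITY: A SHORT PROOF FROM TWO IDENTITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PopGLAD scores a graph by its agreement with a direction estimated from the other graphs in an unlabeled collection. Its main theorem bounds the probability that an anomalous graph fails to outrank a normal one. The original proof makes two separate perturbation arguments for the direction and imports McDiarmid's inequality. We give a self-contained proof from two quadratic identities. The first yields both perturbation bounds at once. The second, for an explicit scalar potential, yields both concentration radii. Apart from calculus and the union bound, the proof needs only the triangle, Cauchy-Schwarz, Jensen, and Markov inequalities. It recovers the full theorem with an error radius that is never larger, and it also covers certain dependent references.

## 1 INTRODUCTION

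Graph-level anomaly detection ranks graphs so that unusual ones come first. PopGLAD (Anonymous, 2027) builds this ranking from the test collection itself. It averages the features of all graphs except the query, normalizes the average, and projects the query onto the result. Theorem 1 of that paper compares the ranking with the one obtained from the exact population direction.

The existing proof (Anonymous, 2027, Appendix A.5) prepares two estimates. The first controls normalization by taking the better of two linear bounds, one from the theory of convex projections and one from a comparison of denominators. The second controls the reference average by taking the better of two radii, one from Markov's inequality and one from the bounded differences inequality (McDiarmid, 1989).

However, neither minimum calls for two different methods. The two linear bounds are weakenings of a single inequality with a shorter proof. The two radii follow from one explicit quantity whose square is conserved in expectation. Our contributions are as follows:

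- We replace both perturbation arguments by one inner product identity, with no case distinction at the denominator floor.
- We obtain both radii, with their original constants, from a square root potential. No concentration theorem is imported.
- We deduce the full ranking theorem. The same lines give a sharper error radius and allow weaker sampling assumptions.

## 2 RELATED WORK

### 2.1 Population Scoring

Mean witnesses evaluate a sample against a difference of mean embeddings (Gretton et al., 2012), optionally with precision weighting (Kübler et al., 2022). Anonymous (2027) adapts them to anomaly ranking. The theorem studied here is due to that paper, whose proof is the only earlier one known to us. We keep its closing step, which turns score errors into a margin event, and replace the proofs of the two estimates behind that step.

### 2.2 Stability of Normalization

Dunkl & Williams (1964) showed that nonzero vectors in an inner product space satisfy $\|q/\|q\|-d/\|d\|\|\le 2\|q-d\|/(\|q\|+\|d\|)$; see also Kalaj et al. (2012, Lemma 3.1). Our perturbation bound is a version of this inequality with a floor in the denominator. We prove it by the symmetric splitting commonly used to establish monotonicity of the $p$-Laplacian (Lindqvist, 2006).

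### 2.3 Concentration of Vector Averages

Pinelis (1994) proved a dimension-free Hoeffding inequality for vector martingales, recently refined by Juškevičius & Šileikis (2026). Rakhlin & Sridharan (2015, Section 1) derive a related tail bound in a few lines from a regret inequality. These particular bounds are stated through the largest possible centered increment, so they do not directly give the variance-dependent radius needed here. Juditsky & Nemirovski (2008) obtain vector tail bounds by tracking a smoothed norm.

Our potential comes from the analysis of online linear games on a ball by Abernethy et al. (2008). We substitute the variance for their bound on the squared step length. The exponential moment iteration is that of Hoeffding (1963) and Azuma (1967), and its one-step estimate is the usual proof of Hoeffding's lemma (Boucheron et al., 2013, Lemma 2.2), which we write out. These devices are known. Our contribution is to combine them into a direct proof of the ranking theorem.

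## 3 PROBLEM FORMULATION

All norms are Euclidean, and all fitted quantities are held fixed. Each view $v$ has a feature map $x_v$, centers $\widehat\mu_v$ and $c_v$, a symmetric precision matrix $P_v$, a positive definite matrix $\Omega_v$, and a weight $\theta_v>0$. Views of weight zero are omitted. For a floor $\tau>0$, define

$$y_v=\Omega_v^{1/2}P_v(x_v-\widehat\mu_v),\qquad b_v=\Omega_v^{-1/2}(x_v-c_v),\qquad g_\tau(q)=\frac{q}{\max(\|q\|,\tau)}.$$

The collection contains two queries $G_0,G_1$ and $k\ge1$ references $H_1,\dots,H_k$. For $i\in\{0,1\}$, the PopGLAD score is

$$s(G_i)=\sum_v\theta_v\,b_v(G_i)^\top g_\tau(q_{v,i}),\qquad q_{v,i}=\frac{y_v(G_{1-i})+\sum_{j=1}^k y_v(H_j)}{k+1}. \tag{1}$$

Let $P_0$ and $P_1$ be the laws of normal and anomalous graphs, and let $Q_\pi=(1-\pi)P_0+\pi P_1$ with $\pi\in[0,1]$. Write

$$d_v=\mathbb E_{Q_\pi}y_v,\qquad \rho_v=\max(\|d_v\|,\tau),\qquad \sigma_v^2=\mathbb E_{Q_\pi}\|y_v-d_v\|^2.$$

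Replacing $q_{v,i}$ by $d_v$ in Equation (1) defines the ideal score $s_\infty$. The goal is to bound the ranking error through the ideal margin $T_\infty=s_\infty(G_1)-s_\infty(G_0)$.

## 4 METHODOLOGY

We describe the two ingredients and then state the theorem. Appendix A.1 contains the entire proof.

### 4.1 One Bound for Normalization

Write a vector as its normalized value times its denominator. Lengthening the vector decreases neither the denominator nor the length of the normalized value. This fixes the sign of a cross term and gives, for all vectors $q,d$,

$$\|g_\tau(q)-g_\tau(d)\|\le\min\left\{2,\frac{2\|q-d\|}{\tau+\rho}\right\},\qquad \rho=\max(\|d\|,\tau). \tag{2}$$

The sum $\tau+\rho$ is at least $2\tau$ and at least $\rho$. Equation (2) therefore implies both of the original constants, $1/\tau$ and $2/\rho$.

### 4.2 One Potential for Both Radii

Fix a view and drop its subscript. Define

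$$S_j=\sum_{\ell=1}^{j}\bigl(y(H_\ell)-d\bigr),\qquad M_j=\sqrt{\|S_j\|^2+(k-j)\sigma^2},\qquad 0\le j\le k. \tag{3}$$

The potential $M_j$ combines the error accumulated so far with the variance still to come. It starts at $M_0=\sigma\sqrt k$ and ends at $M_k=\|S_k\|$. Its square keeps the same mean at every step, which gives the first radius below. Each step also lands within $B$ of a value determined by the past, which gives the second.

### 4.3 Theoretical Analysis

**Theorem 1** (Ranking stability; Anonymous, 2027, with a sharper radius). *Let $G_1\sim P_1$, $G_0\sim P_0$, and $H_1,\dots,H_k\sim Q_\pi$ be independent. Suppose that $\|y_v\|\le B_v$ and $\|b_v\|\le R_v$ almost surely under $P_0$ and $P_1$. Given $\xi_v\in(0,1)$, put*

$$u_v=\min\left\{\frac{\sigma_v}{\sqrt{k\xi_v}},\ \frac{\sigma_v+B_v\sqrt{2\log(1/\xi_v)}}{\sqrt k}\right\},\qquad e_v=\frac{ku_v+2B_v}{k+1},$$

$$\varepsilon_k^*=\sum_v\theta_vR_v\min\left\{2,\frac{2e_v}{\tau+\rho_v}\right\},\qquad \varepsilon_k=\sum_v\theta_vR_v\min\left\{2,\frac{e_v}{\tau},\frac{2e_v}{\rho_v}\right\}.$$

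*Then $\varepsilon_k^*\le\varepsilon_k$, and for both $\varepsilon=\varepsilon_k^*$ and $\varepsilon=\varepsilon_k$,*

$$\Pr\{s(G_1)\le s(G_0)\}\le\min\Bigl\{1,\ \sum_v\xi_v+\Pr(T_\infty\le2\varepsilon)\Bigr\}. \tag{4}$$

The case $\varepsilon=\varepsilon_k$ is exactly the original theorem. It includes ties, zero population directions, and the presence of each query in the other's reference. Appendix A.2 shows that the constant in Equation (2) is optimal and relaxes the independence assumption.

## 5 COMPARISON WITH THE ORIGINAL PROOF

Table 1 lists what a reader must verify in each argument.

Table 1: Ingredients of the two proofs.

| Step | Anonymous (2027) | This paper |
|---|---|---|
| Constant $1/\tau$ | Identify $g_\tau$ as a scaled convex projection and combine two variational inequalities | Identity (5) |
| Constant $2/\rho$ | Compare denominators in a separate argument | The same identity |
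| Second moment radius | Variance of a sum, then Markov | Identity (7), then Markov |
| Logarithmic radius | Bound the mean norm, check bounded differences, and invoke McDiarmid | Identity (7), a second derivative bound, then Markov |
| Imported results | Projection inequalities and McDiarmid's inequality | None |

The original concentration paragraph is brief because it cites McDiarmid's inequality. The standard proof of that inequality constructs a Doob martingale by integrating out future samples, uses independence to bound its conditional ranges, and then iterates an exponential moment estimate. We need only the last stage. Our potential is given by a formula, its range follows from the triangle inequality, and its initial value is already the required term $\sigma\sqrt k$.

## 6 CONCLUSION

The ranking theorem for PopGLAD follows from one identity for normalization and one for averaging. The resulting proof is self-contained and preserves or improves every constant. Both identities rely on the inner product, so the argument does not extend as written to other norms.

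## A THEORETICAL ANALYSIS AND PROOFS

### A.1 Ranking Stability

**Normalizing the reference.** We first prove Equation (2). Put $a=\max(\|q\|,\tau)$, $x=q/a$, and $z=d/\rho$. Then $2(q-d)=(a+\rho)(x-z)+(a-\rho)(x+z)$, so

$$2(q-d)^\top(x-z)=(a+\rho)\|x-z\|^2+(a-\rho)\bigl(\|x\|^2-\|z\|^2\bigr). \tag{5}$$

The last product is nonnegative because $\max(r,\tau)$ and $r/\max(r,\tau)$ are both nondecreasing in $r\ge0$. Since $a\ge\tau$, the Cauchy-Schwarz inequality gives $(\tau+\rho)\|x-z\|\le2\|q-d\|$. Also $\|x-z\|\le\|x\|+\|z\|\le2$, which proves Equation (2).

**Averaging the references.** In the notation of Equation (3), we claim that

$$\Pr\{\|S_k\|>ku\}\le\xi. \tag{6}$$

If $\sigma=0$ or $B=0$, then $S_k=0$ almost surely, so assume both are positive. Let $\mathbb E_{j-1}$ denote expectation given $H_1,\dots,H_{j-1}$. The increment $y(H_j)-d$ has conditional mean zero and conditional mean squared norm $\sigma^2$. Expanding the square gives

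$$\mathbb E_{j-1}M_j^2=\|S_{j-1}\|^2+\sigma^2+(k-j)\sigma^2=M_{j-1}^2. \tag{7}$$

Thus $\mathbb E\|S_k\|^2=k\sigma^2$, and Markov's inequality gives $\Pr\{\|S_k\|>\sigma\sqrt{k/\xi}\}\le\xi$.

Next, $M_j$ is the distance from $(y(H_j),0)$ to the point $p=(d-S_{j-1},\,\sigma\sqrt{k-j})$, which is fixed by the conditioning. Hence $M_j$ lies within $B$ of $\|p\|$. Consider $\psi(\lambda)=\log\mathbb E_{j-1}\exp(\lambda M_j)$, which is smooth because $M_j$ is bounded. We have $\psi(0)=0$, and $\psi'(0)=\mathbb E_{j-1}M_j\le M_{j-1}$ by Equation (7) and Jensen's inequality. The second derivative $\psi''(\lambda)$ is the variance of $M_j$ under its conditional law reweighted by $\exp(\lambda M_j-\psi(\lambda))$. A variable within $B$ of a constant has variance at most $B^2$. Integrating twice gives, for $\lambda\ge0$,

$$\mathbb E_{j-1}\exp(\lambda M_j)\le\exp\bigl(\lambda M_{j-1}+\lambda^2B^2/2\bigr).$$

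Applying this for $j=k,\dots,1$ yields $\mathbb E\exp(\lambda\|S_k\|)\le\exp(\lambda\sigma\sqrt k+k\lambda^2B^2/2)$. Take $t=B\sqrt{2k\log(1/\xi)}$ and $\lambda=t/(kB^2)$. Markov's inequality now gives

$$\Pr\{\|S_k\|>\sigma\sqrt k+t\}\le\exp\bigl(-\lambda t+k\lambda^2B^2/2\bigr)=\xi.$$

The smaller of the two deterministic thresholds is $ku$, which proves Equation (6).

*Proof of Theorem 1.* By Equation (6) and the union bound, outside an event of probability at most $\sum_v\xi_v$ every view satisfies $\|S_{v,k}\|\le ku_v$. Since $\|d_v\|\le B_v$, both queries then have

$$\|q_{v,i}-d_v\|=\frac{\|S_{v,k}+y_v(G_{1-i})-d_v\|}{k+1}\le e_v.$$

Equation (2) and $\|b_v\|\le R_v$ give $|s(G_i)-s_\infty(G_i)|\le\varepsilon_k^*$ for $i=0,1$. Outside the exceptional event, $s(G_1)\le s(G_0)$ therefore forces $T_\infty\le2\varepsilon_k^*$. Finally, $\tau+\rho_v\ge\max(2\tau,\rho_v)$ gives $\varepsilon_k^*\le\varepsilon_k$, so Equation (4) holds for both radii. □

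### A.2 Sharpness and Dependent References

Neither observation below is needed for Theorem 1.

**The normalization constant.** For every $d$, the factor $2/(\tau+\rho)$ in Equation (2) is the smallest possible. If $\|d\|\ge\tau$, take $q=-\tau d/\|d\|$. Then $\|q-d\|=\tau+\rho$, and the normalized vectors are at distance two. If $\|d\|<\tau$, the factor equals $1/\tau$ and is attained by every $q\ne d$ with $\|q\|\le\tau$. The factor is strictly below $\min(1/\tau,2/\rho)$ whenever $\|d\|>\tau$, and equals two thirds of it at $\|d\|=2\tau$.

**Dependent sampling.** Theorem 1 remains true if the graphs keep their marginal laws and independence is replaced by the conditions

$$\mathbb E_{j-1}y_v(H_j)=d_v,\qquad \mathbb E_{j-1}\|y_v(H_j)-d_v\|^2=\sigma_v^2\qquad\text{for all }j,v.$$

Indeed, independence entered Appendix A.1 only through these two conditions, in Equation (7). The queries may depend arbitrarily on each other and on the references, with $T_\infty$ evaluated under their joint law.
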